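# Length of closed paths in the error formula for neural networks with two fixed weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We determine how fast closed paths with at most $2n$ points recover the approximation error of neural networks with two fixed weights. The sharp order is $n^{-1}$ for continuous functions, $n^{-3/2}$ (up to a logarithmic factor) for functions with a bounded mixed derivative, and $n^{-2}$ for smooth functions, even for polynomials of degree seven.*

## 1. INTRODUCTION

Single hidden layer neural networks are linear combinations of the functions $\sigma(\mathbf w\cdot\mathbf x-\theta)$. If the weights $\mathbf w$ are free and the activation function $\sigma$ is continuous and not a polynomial, these networks approximate every continuous function on a compact set [12]. If only two weights are allowed, a positive error $E(f)$ usually remains. The monograph [10] surveys this subject.

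The standard expression for this error is
$$E(f)=\sup_p|G_p(f)|,\tag{1.1}$$
where $p$ runs over closed paths and $G_p(f)$ is the alternating mean of $f$ along $p$. For sums $g(x)+h(y)$ on a rectangle, (1.1) goes back to Diliberto and Straus [6]. More general sets were studied by Ofman [14] and by Marshall and O'Farrell [13], and sums of two ridge functions by Asgarova, Babayev and Maharov [1]. Ismailov [9] proved (1.1) for networks with two fixed weights. He assumed that $f$ has a best approximation by ridge sums and that long paths can be closed with a bounded number of extra points.

The formula is explicit only to the extent that long paths can be ignored. Let $S_n(f)$ be the maximum of $|G_p(f)|$ over closed paths with at most $2n$ points. If the mixed derivative of $f$ has constant sign on a rectangle, then $E(f)=S_2(f)$ by a theorem of Rivlin and Sibner [15]. This is how the examples in [9] are computed. Babaev [2, 3] studied polynomials and obtained two-sided estimates for functions having a mixed derivative. For general $f$, the classical device of closing a long extremal path gives $E(f)-S_n(f)=O(1/n)$, with a constant depending on the number of added points (compare [9, (2.9)]). We know of no earlier result giving a faster rate under smoothness assumptions, or a lower bound for the rate.

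In this paper we find the limits of such improvements. On every convex compact set in $\mathbb R^d$ we prove that $S_n(f)\ge(1-1/n)E(f)$, with neither of the two assumptions of [9], and that the constant is best possible. Our principal result concerns functions with a bounded mixed derivative on a parallelogram. For them the worst value of $E(f)-S_n(f)$ lies between constant multiples of $n^{-3/2}(\log n)^{-2}$ and $n^{-3/2}$. Finally, one bounded pure second derivative gives the order $n^{-2}$, and no further smoothness improves it. In particular, we exhibit a polynomial for which the supremum in (1.1) is not attained.

The analogous question for periodic orbits of symbolic dynamical systems was studied by Bressaud and Quas [4]. The rates and the methods there are different.

## 2. THE MAIN RESULTS

Fix nonzero vectors $\mathbf a,\mathbf b\in\mathbb R^d$ and a compact set $Q\subset\mathbb R^d$. Throughout, $\sigma\in C(\mathbb R)$ is not mean periodic, which means that its translates span a dense subspace of $C(\mathbb R)$ (see [16]). Let $\mathcal N(\sigma)$ be the span of the functions $\sigma(\mathbf a\cdot\mathbf x-\theta)$ and $\sigma(\mathbf b\cdot\mathbf x-\theta)$, $\theta\in\mathbb R$. For $f\in C(Q)$, the assumption on $\sigma$ gives
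$$E(f):=\inf_{\Lambda\in\mathcal N(\sigma)}\|f-\Lambda\|=\inf_{g,h\in C(\mathbb R)}\|f-g(\mathbf a\cdot\mathbf x)-h(\mathbf b\cdot\mathbf x)\|,$$
where $\|\cdot\|$ is the uniform norm on $Q$.

**Definition 2.1.** *A closed path is a sequence $p=(\mathbf p_1,\dots,\mathbf p_{2k})$ in $Q$ such that*
$$\mathbf b\cdot\mathbf p_1=\mathbf b\cdot\mathbf p_2,\quad \mathbf a\cdot\mathbf p_2=\mathbf a\cdot\mathbf p_3,\quad\dots,\quad \mathbf a\cdot\mathbf p_{2k}=\mathbf a\cdot\mathbf p_1.$$
*We put*
$$G_p(f)=\frac1{2k}\sum_{i=1}^{2k}(-1)^{i+1}f(\mathbf p_i),\qquad S_n(f)=\max_{p:\ k\le n}G_p(f).$$

The maximum exists by compactness. Reversing $p$ changes the sign of $G_p$, so $S_n(f)$ is also the maximum of $|G_p(f)|$. In contrast to [9], we allow neighbouring points to coincide. This is harmless, since deleting two equal neighbours shortens the path and preserves the modulus of the alternating sum. As $G_p$ annihilates $\mathcal N(\sigma)$, we have $S_n(f)\le E(f)\le\|f\|$. Thus $S_n$ and $E$ are continuous seminorms on $C(Q)$.

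Suppose that $Q$ is a rectangle with sides parallel to the axes and $\mathbf a,\mathbf b$ are the coordinate vectors. Then a closed path is given by an arbitrary cyclic list $(x_1,y_1,\dots,x_k,y_k)$ of abscissas and ordinates, and
$$2kG_p(f)=\sum_{i=1}^k\big[f(x_i,y_i)-f(x_{i+1},y_i)\big],\qquad x_{k+1}=x_1.\tag{2.1}$$
If $f$ is continuous and bilinear on each cell of a rectangular grid, then (2.1) is piecewise linear in each variable separately. In that case $S_n(f)$ is attained on a path consisting of grid nodes.

We begin with arbitrary continuous functions. The proof uses the known connection between this approximation problem and cycle means in graphs (see [7]), together with a discrete form of the horizontal chord theorem for periodic functions.

**Theorem 2.1.** *Let $Q\subset\mathbb R^d$ be compact and convex. Then for all $f\in C(Q)$ and $n\ge2$,*
$$\Big(1-\frac1n\Big)E(f)\le S_n(f)\le E(f).$$
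*In particular, (1.1) holds. The constant $1-1/n$ is best possible whenever the image of $Q$ under $\pi(\mathbf x)=(\mathbf a\cdot\mathbf x,\mathbf b\cdot\mathbf x)$ has an interior point.*

*Proof.* Fix $\varepsilon>0$ and put
$$\xi(\mathbf x)=\lfloor\mathbf a\cdot\mathbf x/\varepsilon\rfloor,\qquad \eta(\mathbf x)=\lfloor\mathbf b\cdot\mathbf x/\varepsilon\rfloor,\qquad Q_{uv}=\{\mathbf x\in Q:\xi(\mathbf x)=u,\ \eta(\mathbf x)=v\}.$$
Form a finite bipartite directed graph whose two vertex classes are the values $u$ of $\xi$ and the values $v$ of $\eta$. For each nonempty cell $Q_{uv}$, draw an arc $u\to v$ of weight $\sup_{Q_{uv}}f$ and an arc $v\to u$ of weight $\sup_{Q_{uv}}(-f)$.

Let $\lambda$ be the largest mean weight of a directed cycle. For a vertex $w$, let $\psi(w)$ be the supremum of $\sum(\text{weight}-\lambda)$ over all walks ending at $w$. It is finite by the choice of $\lambda$. Replacing $f$ by $F=f+\psi(\xi)-\psi(\eta)$ adds $\psi(w)-\psi(w')$ to the weight of each arc $w\to w'$. The weights of closed walks do not change, and every new weight is at most $\lambda$. Hence $|F|\le\lambda$ on $Q$, all new weights lie in $[-\lambda,\lambda]$, and they equal $\lambda$ along an optimal cycle.

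By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $Q$ with $\|\mu\|\le1$ and $\int f\,d\mu=E(f)$ whose images under $\mathbf a\cdot\mathbf x$ and $\mathbf b\cdot\mathbf x$ vanish. Therefore $E(f)=\int F\,d\mu\le\lambda$.

Extend an optimal cycle to a periodic walk $\dots\to u_i\to v_i\to u_{i+1}\to\dots$. The periodic sequence
$$\dots,\quad u_{i+n-1}-u_i,\quad u_{i+n}-u_i,\quad u_{i+n}-u_{i+1},\quad\dots$$
has sum zero over a period. So two consecutive terms have a nonpositive product, which leaves the two cases below. In both we use that, by convexity, the vertices adjacent to a given $v$ form a set of consecutive integers.

**Case 1.** For some $i$, the number $u_i$ lies between $u_{i+n-1}$ and $u_{i+n}$. Then $u_i$ is adjacent to $v_{i+n-1}$, so one arc closes the walk $u_i\to v_i\to\dots\to v_{i+n-1}$.

**Case 2.** For some $i$, the number $u_{i+n}$ lies between $u_i$ and $u_{i+1}$. Then $u_{i+n}$ is adjacent to $v_i$, so one arc closes the walk $v_i\to u_{i+1}\to\dots\to u_{i+n}$.

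Either way we obtain a closed walk with $2n$ arcs and weight at least $(2n-1)\lambda-\lambda\ge(2n-2)E(f)$. Start it at a vertex $u$. In the cell of each arc, choose a point at which the original weight is attained to within $\varepsilon$. These $2n$ points satisfy the equations of Definition 2.1 to within $\varepsilon$. Letting $\varepsilon\to0$ along a suitable sequence, we get a closed path with $2nG_p(f)\ge(2n-2)E(f)$.

To prove sharpness, take an $M\times M$ grid with nodes $(s_i,t_j)$, $0\le i,j<M$, spanning a rectangle inside $\pi(Q)$. Let $r(i)\in\{0,\dots,M-1\}$ be the residue of $i$ modulo $M$, and set
$$F(s_i,t_j)=1-\frac{2\,r(j-i)}{M-1}.$$
Extend $F$ bilinearly to the cells, and then to the plane by composing with the nearest point projection onto the rectangle. This projection takes closed paths to closed paths. Put $f=F\circ\pi$.

The list $(s_0,t_0,\dots,s_{M-1},t_{M-1})$ shows that $E(f)\ge1$. For any list of $k$ pairs of grid coordinates, the sum (2.1) is $2/(M-1)$ times an integer which is divisible by $M$ and smaller than $kM$. This integer is at most $(k-1)M$. Thus $S_n(f)\le(1-1/n)M/(M-1)$, and $M$ is arbitrary. $\square$

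We now turn to the parallelograms $\{c_1\le\mathbf a\cdot\mathbf x\le d_1,\ c_2\le\mathbf b\cdot\mathbf x\le d_2\}\subset\mathbb R^2$ considered in [9]. After an affine change of variables, $Q=[0,1]^2$ and the weights are the coordinate vectors. Denote by $W$ the class of $f\in C([0,1]^2)$ such that
$$|f(x,y)-f(x',y)-f(x,y')+f(x',y')|\le|x-x'|\,|y-y'|$$
for all $x,x',y,y'$. A smooth function belongs to $W$ exactly when $|f_{xy}|\le1$.

The upper bound for this class rests on the following lemma. All logarithms are to base $2$.

**Lemma 2.1.** *Let $N=2^\ell$, $\ell\ge1$, and $\delta>0$. Assume the points $(x_i,y_i)\in[0,1]^2$, $i=1,\dots,N$, satisfy*
$$|x_i-x_j|\,|y_i-y_j|\ge\delta|i-j|\quad\text{for all } i,j.\tag{2.2}$$
*Then $\delta\le2^{5/2}N^{-3/2}$.*

*Proof.* We use half-open dyadic intervals, with the point $1$ attached to the last interval of each length. A dyadic rectangle has *type* $(u,v)$ if its width is $2^{-u}$ and its height is $2^{-v}$, where $u,v\ge0$.

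Let $A=\{1,\dots,N\}$. For $B\subset A$ and a dyadic rectangle $R$, put $B_R=\{i\in B:(x_i,y_i)\in R\}$. Write $\Phi(B)=|B|\log|B|$, with $\Phi(\emptyset)=0$, and define
$$\mu_B(R)=\Phi(B_R)-\sum_{R'}\Phi(B_{R'})+\sum_{R''}\Phi(B_{R''}).$$
Here $R'$ runs over the left, right, lower and upper halves of $R$, and $R''$ over its four quarters.

A uniformly random element of $B_R$ determines two binary random variables, "left or right" and "lower or upper". The number $\mu_B(R)$ is $|B_R|$ times their mutual information, so $\mu_B(R)\ge0$ (see [5, Chapter 2]). Clearly $\mu_B(R)=0$ if $|B_R|\le1$.

Let $P_B(u,v)$ be the sum of $\Phi(B_R)$ over all $R$ of type $(u,v)$. It vanishes when $u$ or $v$ is large, because the $x_i$ are distinct and so are the $y_i$. The sum of $\mu_B(R)$ over the same rectangles equals
$$P_B(u,v)-P_B(u+1,v)-P_B(u,v+1)+P_B(u+1,v+1).$$
Summing over $u$ and $v$, we obtain
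$$\sum_R\mu_B(R)=\Phi(B).\tag{2.3}$$

In particular, $\mu_A$ has total mass $N\ell$. The rectangles of a fixed width $2^{-u}$ carry the mass $P_A(u,0)-P_A(u+1,0)$. This is at most $N$, since a binary variable has entropy at most $1$. Consequently $\sum_R u\,\mu_A(R)\ge N(0+1+\dots+(\ell-1))$. The same holds for heights, and so
$$\sum_R(u+v)\,\mu_A(R)\ge N\ell(\ell-1).\tag{2.4}$$

Next we use the order of the indices. By (2.2), the set $A_R$ has diameter at most $D_R=2^{-u-v}/\delta$. Fix $k\in\{0,\dots,\ell\}$. Partition the integers into intervals of $2^k$ consecutive numbers, choosing one of the $2^k$ possible shifts uniformly at random. This divides $A$ into parts $B$ with $\sum_B\Phi(B)\le Nk$.

The set $A_R$ is split with probability at most $\min(1,2^{-k}D_R)$. If it is not split, then $\mu_B(R)=\mu_A(R)$ for one of the parts $B$. Applying (2.3) to all parts and taking expectations, we get
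$$Nk\ge\sum_R\mu_A(R)\big(1-\min(1,2^{-k}D_R)\big),$$
that is,
$$N(\ell-k)\le\sum_R\mu_A(R)\min(1,2^{-k}D_R).\tag{2.5}$$

If $\mu_A(R)>0$, then $|A_R|\ge2$ and hence $D_R\ge1$. For $D=2^{q+\theta}$, with an integer $q\ge0$ and $0\le\theta<1$, we have
$$\sum_{k\ge0}\min(1,2^{-k}D)=q+1+2^\theta\le\log D+2.$$
Now sum (2.5) over $k=0,\dots,\ell$ and use (2.4):
$$\frac{N\ell(\ell+1)}2\le\sum_R\mu_A(R)\Big(\log\frac1\delta+2-u-v\Big)\le N\ell\Big(\log\frac1\delta+3-\ell\Big).$$
Thus $\log(1/\delta)\ge\frac32\ell-\frac52$. $\square$

For the lower bound we need a cost $L(s,t)$ which makes unit steps free and long steps expensive, but has a small mixed derivative once the integers $s$ and $t$ are suitably placed on the axes. The Cantor-like placement below was suggested by Whitney's function which is not constant on a connected set of critical points [17].

**Lemma 2.2.** *Let $m\ge2$, $K=2^m$, $N=K^2$ and $I=\{0,\dots,N-1\}$. There exist distinct points $x_s\in[0,1]$, $s\in I$, distinct points $y_t\in[0,1]$, $t\in I$, each family containing $0$ and $1$, and a function $L:I^2\to[0,N]$ with the following properties.*

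*1) $L(s,t)=0$ if $|s-t|\le1$, and $|s-t|\le6L(s,t)+3$ for all $s,t$.*

*2) The piecewise bilinear function $\widetilde L$ with $\widetilde L(x_s,y_t)=L(s,t)$ satisfies, on every cell of the grid,*
$$|\widetilde L_x|,\ |\widetilde L_y|\le8mK^3,\qquad|\widetilde L_{xy}|\le20m^2K^3.$$

*3) $|s-s'|\le3mK^3|x_s-x_{s'}|$ for all $s,s'$.*

*Proof.* Let $b_k(t)$ be the binary digits of $t\in I$. We work with the digits of the reflected Gray code,
$$e_k(t)=b_k(t)+b_{k+1}(t)\pmod 2,\qquad 0\le k<2m,$$
and "digit $k$" will always mean $e_k$. A *$k$-block* is a set $\{q2^{k+1},\dots,(q+1)2^{k+1}-1\}\subset I$. The following facts are immediate from the definition.

a) Every 0–1 word of length $2m$ is the digit sequence of exactly one $t\in I$.

b) The numbers $t-1$ and $t$ differ only in digit $k$, where $2^k$ is the largest power of $2$ dividing $t$. They are the two central elements of a $k$-block.

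c) Two numbers agree in all digits above $k$ exactly when they lie in the same $k$-block. Reflection of a $k$-block about its centre changes digit $k$ and no other digit.

Let $w_k(t)+\frac12$ be the distance from $t$ to the centre of its $k$-block, which is the nearest such centre. Then $0\le w_k<2^k$ and $w_k$ is $1$-Lipschitz. Hence, if $z$ and $z'$ differ only in digit $i$,
$$|w_k(z)-w_k(z')|\le\min(2^{i+1},2^k)\le2^{(i+k+1)/2}.\tag{2.6}$$
Let $z=z(s,t)$ be the number which takes its digits of even index from $s$ and its digits of odd index from $t$. Define
$$L(s,t)=\sum_{k:\ e_k(s)\ne e_k(t)}w_k\big(z(s,t)\big).$$
Clearly $0\le L\le N$.

*Proof of 1).* The case $s=t$ is trivial. Otherwise let $k$ be the highest digit in which $s$ and $t$ differ. Then $s,t,z$ lie in one $k$-block. Call its centre $c$.

If $k$ is the only differing digit, then $s$ and $t$ are symmetric about $c$, and $z\in\{s,t\}$. So $|s-t|=2L(s,t)+1$. By b), this covers the case $|s-t|=1$.

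Otherwise let $j<k$ be the next differing digit. Each of $s,t$, reflected about $c$ if necessary, agrees with $z$ in all digits above $j$, and so lies in the $j$-block of $z$. Therefore
$$|s-t|\le|s-c|+|t-c|\le2\big(w_k(z)+\tfrac12+2^{j+1}-1\big).$$
The centre of this $j$-block is at distance at least $2^j$ from $c$. Thus $2^j\le w_k(z)+w_j(z)+1\le L(s,t)+1$, and $|s-t|\le6L(s,t)+3$ follows.

*Choice of the points.* Call the even digits *coarse* for $s$, and the odd digits *coarse* for $t$. The remaining digits are *fine*. Thus $z(s,t)$ depends only on coarse digits. Give digit $i$ the rank $\lfloor i/2\rfloor$ if it is fine, and $m+\lfloor i/2\rfloor$ if it is coarse. For each of the two variables, the ranks run through $0,\dots,2m-1$.

Arrange the numbers $s\in I$ in a row so that the number in position $\tau\in I$ has $e_r(\tau)$ as its digit of rank $r$, for every $r$. By b), neighbours in the row differ in one digit, and the digit of rank $r$ changes $N/2^{r+1}$ times. Place the points $x_s$ in this order, starting at $0$ and leaving the gap $2^r/(mN)$ whenever the digit of rank $r$ changes. The gaps add up to $1$. Place the points $y_t$ in the same way, using the ranks for $t$. A gap at which digit $i$ changes has length at least
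$$\frac{2^{i/2}}{\sqrt2\,mK^2}\quad(i\text{ fine}),\qquad\frac{2^{i/2}}{\sqrt2\,mK}\quad(i\text{ coarse}).\tag{2.7}$$

*Proof of 2) and 3).* Let $x_s,x_{s'}$ be neighbours, with $s,s'$ differing in digit $i$. Then $|s-s'|\le2^{i+1}\le2K2^{i/2}$. By (2.7) this gives 3) for neighbours, and hence for all pairs. By (2.6),
$$|L(s,t)-L(s',t)|\le2^i+\sum_{k<2m}2^{(i+k+1)/2}\le5K2^{i/2}.\tag{2.8}$$
Together with (2.7), this gives the bound for $\widetilde L_x$. The bound for $\widetilde L_y$ is proved in the same way.

Let also $y_t,y_{t'}$ be neighbours, with $t,t'$ differing in digit $j$, and put
$$D=L(s,t)-L(s',t)-L(s,t')+L(s',t').$$
On the corresponding cell, $|\widetilde L_{xy}|$ is $|D|$ divided by the area of the cell.

**Case 1.** Both digits are fine. Then $i$ is odd, $j$ is even, and $z$ is the same at all four corners. Since $i\ne j$, each term of $L$ is unaffected by at least one of the two changes. Hence $D=0$.

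**Case 2.** Exactly one digit is coarse, say $i$; the other possibility is symmetric. Put $z=z(s,t)=z(s,t')$ and $z'=z(s',t)=z(s',t')$. Then
$$L(s,t)-L(s,t')=\pm w_j(z),\qquad L(s',t)-L(s',t')=\pm w_j(z').$$
If $i\neq j$, the two signs agree and (2.6) applies. If $i=j$, then $|D|\le2\cdot2^j$. In both situations $|D|\le2\cdot2^{(i+j)/2}$. The area is at least $2^{(i+j)/2}/(2m^2K^3)$, so $|\widetilde L_{xy}|\le4m^2K^3$.

**Case 3.** Both digits are coarse. By (2.8), $|D|\le10K2^{i/2}$. The area is at least $2^{i/2}/(2m^2K^2)$, so $|\widetilde L_{xy}|\le20m^2K^3$. $\square$

We can now prove the principal result.

**Theorem 2.2.** *There is an absolute constant $c>0$ such that for all $n\ge2$,*
$$\frac{c}{n^{3/2}(\log n)^2}\le\sup_{f\in W}\big(E(f)-S_n(f)\big)\le\frac8{n^{3/2}}.$$
*The supremum does not change if it is taken only over the polynomials in $W$.*

*Proof. Upper bound.* Let $f\in W$ and $r>n$, and suppose that $S_r=S_r(f)$ exceeds $S_n=S_n(f)$. Let the list $(x_1,y_1,\dots,x_k,y_k)$ attain $S_r$, so that $n<k\le r$. For $1\le i<j\le n$, consider the two lists
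$$(x_{i+1},y_{i+1},\dots,x_{j-1},y_{j-1},x_j,y_i),$$
$$(x_1,y_1,\dots,x_{i-1},y_{i-1},x_i,y_j,x_{j+1},y_{j+1},\dots,x_k,y_k).$$
They consist of $j-i$ and $k-j+i$ pairs. Their sums (2.1) add up to
$$2kS_r-\big[f(x_i,y_i)+f(x_j,y_j)-f(x_i,y_j)-f(x_j,y_i)\big].$$
On the other hand, these sums are at most $2(j-i)S_n$ and $2(k-j+i)S_r$. Since $f\in W$, it follows that
$$|x_i-x_j|\,|y_i-y_j|\ge2(S_r-S_n)(j-i).$$
Apply Lemma 2.1, with $N$ the largest power of $2$ not exceeding $n$. We obtain $2(S_r-S_n)\le2^{5/2}(n/2)^{-3/2}=16n^{-3/2}$. By Theorem 2.1, $S_r\to E(f)$ as $r\to\infty$.

*Lower bound.* Let $m$ be the least integer with $N=4^m\ge12n$, and take the objects of Lemma 2.2. In the rectangle $[0,3]\times[0,4]$ consider the following grid:

- the columns $x=2\alpha+x_s$, where $\alpha\in\{0,1\}$ and $s\in I$;
- the rows $y=2\beta+y_t$, where $\beta\in\{0,1\}$ and $t\in I$;
- the top row $y=4$.

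We call $s$ and $t$ the *labels* of these lines, and $\alpha$ and $\beta$ their *types*. The top row has neither. Define $F$ at the nodes by
$$F(2\alpha+x_s,\,2\beta+y_t)=(-1)^{\alpha+\beta}\big(N-L(s,t)\big),$$
$$F(2\alpha+x_s,\,4)=(-1)^\alpha\Big(N-\frac N{24}\Big)+\frac s6,$$
and extend it bilinearly to the cells.

Then $|F_{xy}|\le20m^2K^3$ on every cell. In the four copies of the grid of Lemma 2.2 this is property 2). On a cell with exactly one of its two dimensions equal to $1$, $F_{xy}$ is a difference of two slopes, each at most $8mK^3$ in modulus by 2) and 3). On the two cells of size $1\times1$ we have $|F_{xy}|\le4\|F\|\le5N$.

A closed path on the grid is a cyclic tour of lines, alternately columns and rows. By (2.1), a step from a column to a row contributes the value of $F$ at their crossing. A step from a row to a column contributes minus that value.

Consider a tour with $2k\le2n$ steps. A step between labelled lines contributes at most $N$. So if the tour avoids the top row, its sum is at most $2kN$. Suppose it visits the top row. By property 1), a step from a line labelled $s$ to a line labelled $t$ contributes at most
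$$N+\frac12-\frac{t-s}6.$$
The two steps from a column labelled $s$, through the top row, to a column labelled $t$ together contribute at most
$$2N-\frac N{12}-\frac{t-s}6.$$
The differences of labels cancel around the tour. Hence the sum is at most $2kN+k-N/12\le2kN$. This proves that $S_n(F)\le N$.

Now start at the top row, visit lines with labels $0,1,\dots,N-2$ in this order, and return to the top row. Choose these lines according to the repeating pattern: column of type $1$, row of type $1$, column of type $0$, row of type $0$. Since $N-2\equiv2\pmod4$, the last of them is a column of type $0$. By property 1), each step between labelled lines contributes exactly $N$. The first step contributes $N-N/24$, and the last $N-N/24+(N-2)/6$. There are $N\ge16$ steps in all, so
$$E(F)\ge N+\frac{N-4}{12N}\ge N+\frac1{16}.$$

The function $f(x,y)=F(3x,4y)/(240m^2K^3)$ belongs to $W$, and
$$E(f)-S_n(f)\ge\frac1{3840\,m^2K^3}.$$
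Since $K^2=4^m<48n$, this is the required lower bound.

Finally, the tensor product Bernstein polynomials of any $f\in W$ converge to $f$ uniformly. They belong to $W$, because their mixed derivatives are convex combinations of mixed difference quotients of $f$. The last assertion therefore follows from the continuity of $E$ and $S_n$. $\square$

A bound on a pure second derivative gives a faster rate, and there the improvement stops. The examples are built from irrational rotations, the usual source of nonperiodic extremals in Aubry–Mather theory (see [18]). Infinite extremal paths also appear in the characterizations of best approximations by Khavinson [11] and Ismailov [8].

**Theorem 2.3.** *Let $Q=[0,1]^2$.*

*1) If $f\in C(Q)$ has a continuous derivative $f_{xx}$ with $|f_{xx}|\le M$, then $E(f)-S_n(f)\le M/(2n^2)$ for all $n\ge2$.*

*2) There is $c>0$ such that for every $n\ge2$, some polynomial $f$ of degree at most $7$ with $\|f\|=E(f)=1$ satisfies $E(f)-S_n(f)\ge c/n^2$.*

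*3) For any positive sequence $\varepsilon_n\to0$, there is a single polynomial $f$ of degree at most $7$ with $\|f\|=E(f)=1$ such that $E(f)-S_n(f)\ge\varepsilon_n/n^2$ for infinitely many $n$.*

The polynomials in 2) form a bounded set in every norm on polynomials. Thus no smoothness or analyticity class admits a better order than $n^{-2}$.

*Proof.* 1) As before, suppose $S_r>S_n$, and let $(x_1,y_1,\dots,x_k,y_k)$, $k>n$, attain $S_r$. Each $x_i$ maximizes $f(x,y_i)-f(x,y_{i-1})$ over $x\in[0,1]$, where $y_0=y_k$. There are indices $1\le i<j\le n+1$ with $|x_i-x_j|\le1/n$.

If $x_i\ne x_j$, one of them is an interior point of $[0,1]$, and hence a critical point of the function it maximizes. Replace it by the other one. By Taylor's formula, the sum (2.1) decreases by at most $M/n^2$.

Now $x_i=x_j$, so the list splits into $(x_i,y_i,\dots,x_{j-1},y_{j-1})$ and the remaining list, with the same total sum. Therefore
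$$2kS_r-M/n^2\le2(j-i)S_n+2(k-j+i)S_r.$$
This gives $S_r-S_n\le M/(2n^2)$, and we let $r\to\infty$.

2) and 3). For $0<\alpha<1$, let $\varphi_\alpha$ be the Hermite interpolation polynomial of degree at most $7$ which equals $1$ at $\alpha/2$ and $\alpha/2-1$, equals $-1$ at the two opposite points, and has zero derivative at these four points. It is odd by uniqueness, and
$$1-\varphi_\alpha(t)=(t-\alpha/2)^2(t+1-\alpha/2)^2q_\alpha(t),$$
where the polynomial $q_\alpha$ depends continuously on $\alpha$.

Put $\gamma_j=\cos(j\pi/7)$, $\lambda=\gamma_2+\gamma_3=0.846\ldots$ and $\alpha_0=2\gamma_3/\lambda=0.526\ldots$. Then $\varphi_{\alpha_0}(t)=-T_7(\lambda t)$, where $T_7$ is the Chebyshev polynomial. The zeros of $q_{\alpha_0}$ are $\gamma_1/\lambda$ and $-1/\lambda$. They lie outside $[-1,1]$, since $\gamma_1=0.900\ldots$. So $q_{\alpha_0}>0$ on $[-1,1]$.

Let $\langle t\rangle$ denote the distance from $t$ to the nearest integer. By continuity, there are an open interval $J\ni\alpha_0$ and constants $c_1,c_2>0$ such that
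$$c_1\langle t-\alpha/2\rangle^2\le1-\varphi_\alpha(t)\le c_2\langle t-\alpha/2\rangle^2,\qquad|t|\le1,\ \alpha\in J.\tag{2.9}$$

Let $f_\alpha(x,y)=\varphi_\alpha(x-y)$ for $\alpha\in J$. Then $\|f_\alpha\|=1$. Write the list of a closed path as $(u_1,\dots,u_{2k})$, with $u_{2k+1}=u_1$. Since $\varphi_\alpha$ is odd,
$$G_p(f_\alpha)=\frac1{2k}\sum_{i=1}^{2k}\varphi_\alpha(u_i-u_{i+1}).\tag{2.10}$$
The numbers $u_i-u_{i+1}-\alpha/2$ add up to $-k\alpha$, so
$$\sum_{i=1}^{2k}\langle u_i-u_{i+1}-\alpha/2\rangle\ge\langle k\alpha\rangle.\tag{2.11}$$
By (2.9) and the Cauchy–Schwarz inequality, $1-G_p(f_\alpha)\ge c_1\langle k\alpha\rangle^2/(4k^2)$.

Conversely, let $l$ be an integer nearest to $k\alpha$, and let $u_i$ be the fractional part of $-il/(2k)$. For this path, $1-G_p(f_\alpha)\le c_2\langle k\alpha\rangle^2/(4k^2)$. Letting $k\to\infty$ shows that $E(f_\alpha)=1$.

Let $\rho_n(\alpha)=\min_{k\le n}\langle k\alpha\rangle/k$. This is the distance from $\alpha$ to the fractions with denominators at most $n$. We have proved that
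$$\frac{c_1}4\rho_n(\alpha)^2\le E(f_\alpha)-S_n(f_\alpha)\le\frac{c_2}4\rho_n(\alpha)^2.\tag{2.12}$$

Fix a fraction $l/k\in J$. Any other fraction with denominator at most $n$ is at distance at least $1/(kn)$ from it. Hence
$$\rho_n\Big(\frac lk+\frac1{2kn}\Big)\ge\frac1{2kn}.\tag{2.13}$$
Together with (2.12), this proves 2) for large $n$. The remaining $n$ follow from the monotonicity of $S_n$, after decreasing $c$.

For each $r$, consider the set of $\alpha\in J$ such that $c_1\rho_n(\alpha)^2/4>\varepsilon_n/n^2$ for some $n\ge r$. It is open, and by (2.13) it is dense in $J$. By Baire's theorem these sets have a common point $\alpha$, and $f_\alpha$ satisfies 3). $\square$

**Example.** On the unit square take the polynomial with rational coefficients
$$f(x,y)=T_7\Big(\frac67(y-x)\Big),\qquad T_7(t)=64t^7-112t^5+56t^3-7t.$$
Since $\lambda<6/7$, its restriction to a smaller square is a rescaled copy of $f_{\alpha_0}$. Thus $E(f)=\|f\|=1$.

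Suppose that $G_p(f)=1$ for a closed path with list $(u_1,\dots,u_{2k})$. As in (2.10), $-T_7$ must equal $1$ at each of the numbers $\frac67(u_i-u_{i+1})$. Since $6/7<\gamma_1$, each of them is $\gamma_3$ or $-\gamma_2$. Their sum is zero, so $\gamma_3/\gamma_2$ is rational. But $\gamma_3=1-2\gamma_2^2$, and $\gamma_2=\cos(2\pi/7)$ has degree $3$ over $\mathbb Q$. This contradiction shows that no closed path attains the supremum in (1.1).

**Remark 1.** The examples in [9] express the error through the integral of the mixed derivative. A bound on $\iint|f_{xy}|$, however, gives no better order than $1/n$, even together with a Lipschitz condition.

Indeed, let $\alpha=\frac12+\frac1{4n}$, $n\ge2$. Let $\varphi$ be the odd $1$-periodic function with $\varphi(\alpha/2)=1$ which is linear on $[-\alpha/2,\alpha/2]$ and on $[\alpha/2,1-\alpha/2]$. Then $1-\varphi(t)\ge2\langle t-\alpha/2\rangle$. For $f=\varphi(x-y)$, the argument based on (2.10), (2.11) and (2.13) gives $E(f)=1$ and $E(f)-S_n(f)\ge1/(4n)$. After a slight mollification of $\varphi$ the difference is still at least $1/(5n)$, while $\|\nabla f\|$ and $\iint|f_{xy}|$ are bounded independently of $n$.

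**Remark 2.** The constant in Theorem 2.1 and the order in Theorem 2.3 are exact. Theorem 2.2 determines the exponent $3/2$ but leaves a factor $(\log n)^2$ between the two bounds. This factor comes from sharing the length of each axis among the $2m$ digits in Lemma 2.2. We do not know whether it can be removed.
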